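# The Critical Discount Factor of Actor-Critic Learning with a Recursive Least-Squares Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast-AHC algorithm of Xu, He and Hu (2002) is an actor-critic method whose critic is trained by RLS-TD($\lambda$). This critic refits all the data ever collected, including those of abandoned policies, and it moves more slowly than the actor. In this paper, the convergence question for Fast-AHC is settled for lookup-table critics without forgetting. With an actor that tracks the critic, the algorithm converges with probability one to the optimal value function of every finite ergodic Markov decision process (MDP) if and only if

$$\lambda=0\qquad\text{or}\qquad \gamma\le \frac{1}{1+\sqrt{\max\{\lambda,\,1-\lambda\}}},$$

where $\gamma$ is the discount factor.

For every other pair $(\gamma,\lambda)$, an ergodic MDP is constructed on which, with positive probability, the critic oscillates forever and a positive fraction of the actions is suboptimal. The oscillation occurs along a single trajectory of a time-homogeneous MDP, with no external control of the order of updates. For every $0<\lambda<1$, the conventional TD($\lambda$) critic is shown to converge for a strictly larger range of discount factors.

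## 1. Introduction

Learning control in reinforcement learning combines two processes, the evaluation of a policy and its improvement. In the adaptive heuristic critic (AHC) architecture (Barto, Sutton and Anderson, 1983), they run simultaneously in a critic and an actor. Least-squares temporal-difference methods use data efficiently when the policy is fixed (Bradtke and Barto, 1996; Boyan, 2002). Xu, He and Hu (2002) therefore put their recursive version, RLS-TD($\lambda$), into the critic. They supported the resulting Fast-AHC algorithm by experiments. They also suggested that such a critic might be fast enough to ensure the convergence of actor-critic learning, and left the theory open.

The difficulty is that the least-squares critic is asymptotically the slower component. Without forgetting, its gain decreases like $1/t$, whereas the actor in their experiments has a constant learning factor. The critic never evaluates the current policy. It fits the multi-step returns of all past policies, without any off-policy correction. The same situation arises when uncorrected multi-step returns are learned from a replay buffer, a practice that works well but has little theory (Fedus et al., 2020).

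In this paper, it is proved that for $\lambda>0$ the convergence of this scheme is governed by the critical discount factor

$$\gamma_c(\lambda)=\frac{1}{1+\sqrt{\max\{\lambda,1-\lambda\}}}. \tag{1}$$

There are three consequences.

- For $\lambda=0$, Fast-AHC finds the optimal value function for every $\gamma<1$ and every initialization.
- Since $\gamma_c\le 2-\sqrt2<0.586$, any $\lambda>0$, however small, removes this guarantee at the discount factors used in practice.
- Refitting old data can cause the failure. For some parameters, a TD($\lambda$) critic always converges and the least-squares critic does not.

The positive results concern lookup tables and actors with bounded parameters. The negative result rules out a general guarantee for any class of linear approximators that includes lookup tables.

Section 2 reviews earlier work. Section 3 describes the algorithm and states the theorems. Section 4 constructs the counterexamples, and Section 5 concludes. The remaining proofs are in the appendices.

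## 2. Previous Work on Actor-Critic and Optimistic Policy Iteration

Some notation is needed first. Consider an MDP with a finite state set $S$, finite action sets, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$ and discount factor $0<\gamma<1$. Its optimal value function is $V^*$. The trajectory is $x_0,a_0,r_0,x_1,\dots$, and $N_t(s)$ is the number of visits to $s$ before time $t$. We write $P_aW(s)=\sum_{s'}P(s'|s,a)W(s')$, and $\|\cdot\|$ is the maximum norm. For the critic's estimate $W_t$, define

$$Q_t(s,a)=r(s,a)+\gamma P_aW_t(s),\qquad g_t=\max_aQ_t(x_t,a)-Q_t(x_t,a_t). \tag{2}$$

These quantities are used only in the analysis. The algorithm does not know $P$.

The classical convergence theorems require an actor that is slower than the critic (Konda and Borkar, 1999; Konda and Tsitsiklis, 2003). So does the theorem of Estanjini, Li and Paschalidis (2012) for a least-squares critic. Bhatnagar, Borkar and Guin (2023) reversed the time scales for a tabular TD(0) critic, which then emulates value iteration. Recent single-loop analyses also use stochastic approximation critics (Hamza and Chen, 2026; Kumar et al., 2026).

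A fast actor turns an actor-critic method into a form of optimistic policy iteration. Such methods can cycle when the order of updates is chosen adversarially (Williams and Baird, 1993; Bertsekas and Tsitsiklis, 1996). Tsitsiklis (2002) proved convergence when all states are updated equally often, and left open the case of updates along the trajectory. Winnicki and Srikant (2023) obtained convergence by adding lookahead. For Monte-Carlo control with action values, Delattre and Fournier (2025) proved convergence when $\gamma<1/2$, and Oliviers and Vinnicombe (2026) gave counterexamples for initial-visit and first-visit updates. The value $\gamma_c(1)=1/2$ agrees with the bound of Delattre and Fournier.

For uncorrected traces, Kozuno et al. (2021) proved convergence of Peng's Q($\lambda$) at the level of operators, with a Markov behavior policy updated as in conservative policy iteration (Kakade and Langford, 2002). Our proof for $\lambda=0$ uses the same improvement principle, together with the model-based reading of LS-TD(0) (Boyan, 2002). For $\lambda>0$, the stored multi-step statistics need not be those of any Markov policy, and the principle fails.

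## 3. The Convergence of Fast-AHC

Let $\phi(s)$ be the unit vector of state $s$, and let $\psi_t=\phi(x_t)-\gamma\phi(x_{t+1})$.

---

**Algorithm 1** Fast-AHC with a lookup table and unit forgetting factor

1: **Given:** $\lambda\in[0,1]$, $\delta>0$ and $W_0$.

2: **Initialize:** $\Sigma_0=\delta I$, $z_{-1}=0$ and the actor.

3: **Loop:**

(3.1) Draw $a_t$ from the actor, and observe $r_t$ and $x_{t+1}$.

(3.2) Set $z_t=\gamma\lambda z_{t-1}+\phi(x_t)$ and $\hat r_t=r_t+\gamma W_t(x_{t+1})-W_t(x_t)$.

(3.3) Update the critic by

$$K_t=\frac{\Sigma_tz_t}{1+\psi_t^T\Sigma_tz_t},\qquad W_{t+1}=W_t+K_t\hat r_t,\qquad \Sigma_{t+1}=\Sigma_t-K_t\psi_t^T\Sigma_t. \tag{3}$$

(3.4) Update the actor with the TD signal $\hat r_t$.

---

The first lemma says that the critic averages all past $\lambda$-returns, each recomputed with the present estimate.

**Lemma 1.** *On every trajectory, (3) is well defined and*

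$$\big(N_t(s)+\delta^{-1}\big)W_t(s)=\delta^{-1}W_0(s)+\sum_{u<t,\;x_u=s}G_{u,t}, \tag{4}$$

*where $G_{t,t}=W_t(x_t)$ and $G_{u,t}=r_u+\gamma[(1-\lambda)W_t(x_{u+1})+\lambda G_{u+1,t}]$. Both $\|W_t\|$ and $|G_{u,t}|$ are at most $B=\max\{\|W_0\|,\|r\|/(1-\gamma)\}$. Moreover, for a constant $C$,*

$$\|W_{t+1}-W_t\|\le C\max_s\frac{z_t(s)}{N_{t+1}(s)+\delta^{-1}},\qquad \sum_{u<t}\|W_{u+1}-W_u\|\le C\log(t+1). \tag{5}$$

Two assumptions are used.

**Assumption 1.** *The MDP is ergodic, in the sense that every stationary policy gives an irreducible chain.*

As shown in Appendix A, there is then a constant $p>0$ such that, under any actor and with probability one,

$$N_t(s)-N_u(s)\ge p(t-u)-o(t)\quad\text{uniformly in } s \text{ and } u\le t. \tag{6}$$

**Assumption 2** (tracking with error $\eta$). *Given the past, every available action has positive probability. For each $\zeta>0$ and all sufficiently large $t_0$, conditionally on any history up to $t_0$, with probability at least $1-\zeta$,*

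$$\sum_{t_0\le u<t}g_u\le(\eta+\zeta)t\quad\text{for all }t\ge t_0. \tag{7}$$

Assumption 2 is satisfied by the following model-free actors. The first starts from the uniform policy and applies the likelihood-ratio rule to the action probabilities:

$$\pi_{t+1}(\cdot|x_t)=\Pi_t\Big[\pi_t(\cdot|x_t)+\beta_t\hat r_t\,\frac{\mathbf 1_{a_t}}{\pi_t(a_t|x_t)}\Big]. \tag{8}$$

Here $\Pi_t$ is the Euclidean projection onto the distributions with all entries at least $\varepsilon_t$, a set assumed nonempty.

The second is the Gaussian actor of Xu et al. (2002), for two actions $\pm$, with its mean clipped to $[-L,L]$:

$$a_t=\operatorname{sign}\big(\bar y_t(x_t)+\sigma_t\xi_t\big),\qquad \bar y_{t+1}(x_t)=\operatorname{clip}\big(\bar y_t(x_t)+\beta\hat r_t\xi_t\big). \tag{9}$$

Here the $\xi_t$ are independent standard normal variables, and $\sigma_t=k_1/(1+\exp(k_2W_t(x_t)))$ with constants $k_1,k_2>0$.

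**Lemma 2.** *(a) Suppose that $\beta_t$ and $\varepsilon_t$ are nonincreasing, and that $t^{1/2}\beta_t$ and $t^{1/8}\varepsilon_t$ are bounded away from zero for $t\ge1$. Then (8) satisfies Assumption 2 with $\eta=C\limsup(\varepsilon_t+\beta_t/\varepsilon_t^2)$. In particular, $\eta=0$ when $\beta_t\asymp t^{-1/2}$ and $\varepsilon_t\asymp t^{-1/8}$.*

*(b) With a constant learning factor $\beta$, (9) satisfies Assumption 2 with $\eta=Ce^{-L^2/(2k_1^2)}+C_L\beta$.*

Lemmas 1 and 2 are proved in Appendix A. The main results are the following two theorems.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\eta=0$, and suppose that $\lambda=0$ or $\gamma\le\gamma_c(\lambda)$. Then, for every $\delta$ and $W_0$, with probability one, $W_t\to V^*$ and the fraction of suboptimal actions tends to zero.*

*For general $\eta$, if $\lambda=0$ or $\gamma<\gamma_c(\lambda)$, then $\limsup\|W_t-V^*\|\le C\eta$ with probability one. The constant $C$ depends only on $\gamma$, $\lambda$, $p$ and $|S|$.*

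**Theorem 2.** *Let $\lambda>0$ and $\gamma>\gamma_c(\lambda)$. There are an MDP satisfying Assumption 1, with at most two actions per state, and a constant $\eta_0>0$ with the following property. Take $W_0=0$, any $\delta>0$, any initial state, and any actor satisfying Assumption 2 with $\eta\le\eta_0$. Then, with positive probability, $W_t$ has no limit, $\liminf\|W_t-V^*\|>0$, and the fraction of suboptimal actions has a positive lower limit.*

Theorem 1 is proved in Appendix B and Theorem 2 in Section 4. For comparison, the next result is proved in Appendix C. Conditions of this type are familiar from off-policy learning (Harutyunyan et al., 2016).

**Theorem 3.** *Replace (3) by the conventional rule $W_{t+1}(s)=W_t(s)+z_t(s)\hat r_t/N_{t+1}(s)$ for visited states $s$. Use the actor (8) with $\beta_t\asymp t^{-1/2}$ and $\varepsilon_t\asymp t^{-1/8}$. If Assumption 1 holds and $\gamma<1/(1+\lambda)$, then $W_t\to V^*$ with probability one.*

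For $0<\lambda<1$ we have $\gamma_c(\lambda)<1/(1+\lambda)$. Between these two values, the same actor always succeeds with the conventional critic and can fail with the least-squares critic.

## 4. An Oscillating Learning System

In this section, Theorem 2 is proved. It is convenient to use costs, which are negative rewards, and to write $D_t=-W_t$. We first show, in an idealized acyclic model, that outdated data can be amplified into an arbitrarily large error. Three amplifiers are then joined in a ring, each renewing the outdated data of the next. The MDP is arranged so that the actor itself produces the required order of updates.

### 4.1 Circuits and Records

A *circuit* is a finite acyclic deterministic MDP. Each state has a left and a right action. Each action has a cost and leads either to another state or to the exit.

A *record* of a state is a path from that state to the exit. Records determine values recursively. If a path $\omega$ begins with an action of cost $k$ leading to $s'$, and has tail $\omega'$, its $\lambda$-cost is

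$$\Lambda(\omega)=k+\gamma\big[(1-\lambda)D(s')+\lambda\Lambda(\omega')\big]. \tag{10}$$

The value $D(s)$ is the $\lambda$-cost of the record of $s$, and $D=\Lambda=0$ at the exit. If each state on a path has the corresponding tail as its record, then (10) is the ordinary discounted cost.

The *lookahead* of an action is $k+\gamma D(s')$, and a greedy action minimizes it. To *update* $s$ is to replace its record by the greedy path from $s$. An update is allowed when all other states reachable from $s$ have records and the greedy path is unique. A *program* is a finite sequence of allowed updates.

Put $c=2/(\gamma\lambda)$. A *cell* is a state whose left action exits at cost $0$ and whose right action exits at cost $c$. A cell is *charged* if its record is the right action.

**Lemma 3.** *Let $\lambda>0$ and $\gamma>\gamma_c(\lambda)$. There is a circuit with an output state $o$ and two cells, called the battery and the key, for which the following holds. Starting from charged cells and no other records, there is a program such that:*

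1. *The battery is never updated, and the key is updated once.*
2. *At the end, every state has a record. The greedy path from $o$, called the rest path, is unique and avoids the cells. Each state on it has the corresponding tail as its record.*
3. *At some moment, called the peak, $D(o)\ge\kappa+2c/\gamma$, where $\kappa$ is the final value of $o$.*

### 4.2 Proof of Lemma 3

**The input.** Introduce a state $y$. Its left action leads to the battery at cost $-\gamma(1-\lambda)c$, and its right action leads to the key at cost $1$. The lookaheads are $2$ and $1+2/\lambda$. Thus the first update of $y$ records the left action, followed by the battery's left action. This path has $\lambda$-cost $0$.

By the *switch* we mean an update of the key followed by an update of $y$. The first lowers the right lookahead of $y$ to $1$, so the second gives $D(y)=1$. The earlier path from $y$ still has $\lambda$-cost $0$.

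A *gate* is a state whose left action leads to $y$ at cost $0$ and whose right action exits at cost $m_0=\gamma(1-\lambda/2)$. We update $y$ and then all gates before the switch, so that the gates record the left action. After the switch, a gate has value $\gamma(1-\lambda)$. Its greedy action is now the right one, because $m_0<\gamma$. Updating it, at any time we choose, raises its value by $\gamma\lambda/2$ to $m_0$.

The condition $\gamma>\gamma_c(\lambda)$ means that at least one of the following cases applies.

**Case 1: $\gamma^2(1-\lambda)>(1-\gamma)^2$.** This inequality allows us to choose $\vartheta\in(0,1)$ with

$$\vartheta\gamma+\frac{\gamma(1-\lambda)}{1-\gamma\lambda}>1.$$

Define $f_0=\gamma\lambda/2$ and

$$f_i=\vartheta\gamma f_{i-1}+\gamma(1-\lambda)\sum_{j=0}^{i-1}(\gamma\lambda)^jf_{i-1-j}. \tag{11}$$

The coefficients are positive, and finitely many of them already sum to more than one. Hence $f_i\to\infty$.

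Take a complete binary tree of height $d$ with root $o$, whose leaves are gates. A node of height $i\ge1$ moves to its left child at cost $0$ and to its right child at cost $\vartheta\gamma f_{i-1}$. After the switch, update the inner nodes from the bottom up. Each records the path that goes left to a gate and exits. All nodes of a given height then have the same nonnegative value, which we call their baseline.

Define Raise($s$) recursively. At a gate, it is one update. At an inner node, it consists of Raise(left child), an update of $s$, and Raise(right child), in that order. We claim that it leaves every node of height $j$ in the subtree exactly $f_j$ above its baseline.

The claim holds at a gate. When a node $s$ of height $i\ge1$ is updated, its left child is $f_{i-1}$ above baseline and its right subtree is still at baseline. Since $\vartheta<1$, the new record goes right once, then left to a gate, and exits. The right subtree is raised afterwards. Evaluating the record of $s$ by (10) then gives (11), which proves the claim.

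The peak is the end of Raise($o$), when $D(o)\ge f_d$. All gates now have value $m_0$, and costs in the tree are nonnegative. Thus every node of height $i$ has value at least $\gamma^im_0$.

Finally, update the inner nodes of the leftmost branch from the bottom up. The left action is strictly greedy at each of them, and the node of height $i$ gets value $\gamma^im_0$. This branch is the rest path, with $\kappa=\gamma^dm_0$. A large $d$ gives property 3.

**Case 2: $\gamma^2\lambda>(1-\gamma)^2$.** Choose $\vartheta\in(0,1)$ with $\chi=\gamma+\vartheta\gamma^2\lambda/(1-\gamma)>1$. Define

$$R_i=\gamma^i\Big(m_0-\frac{\gamma\lambda^{i+1}}2\Big),\qquad m_i=\gamma m_{i-1}+\frac{\vartheta\gamma^2\lambda}{1-\gamma}(m_{i-1}-R_{i-1}). \tag{12}$$

Then $m_i-\gamma^im_0>\chi(m_{i-1}-\gamma^{i-1}m_0)$. Hence $m_i>\gamma^im_0$ for $i\ge1$, and $m_i\to\infty$.

Put $v_i=\gamma[(1-\lambda)m_{i-1}+\lambda R_{i-1}]\ge0$. By (12), $(1-\gamma)m_i<\gamma(m_{i-1}-v_i)$. We can therefore choose an integer $L_i$ so large that

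$$w_i:=\frac{(1-\gamma)m_i}{1-\gamma^{L_i}}<\gamma(m_{i-1}-v_i). \tag{13}$$

Let $o_0$ be a gate. For $i=1,\dots,d$, stage $i$ is a row of $L_i$ states, the first of which is $o_i$. Every left action in the row leads to $o_{i-1}$ at cost $0$. Every right action costs $w_i$ and leads to the next state of the row, or to the exit from the last state. The output is $o=o_d$.

Before the switch, update these states from the bottom up. They all record left actions and have value $0$. Perform the switch and update $o_0$. Then, for $i=1,\dots,d$, update the states of stage $i$ from first to last, and afterwards update $o_{i-1}$ if $i\ge2$.

We check by induction that, just before stage $i$ is processed,

$$D(o_{i-1})=m_{i-1},\qquad D(o_j)=\gamma^jm_0\quad(j<i-1).$$

Given these values, the original left path from $o_{i-1}$ has $\lambda$-cost $R_{i-1}$ by (10). So every state of stage $i$ has value $v_i$. By (13), the right action is strictly greedy at the last state of the row, and at any state whose right successor still has value $v_i$. Every update in the row therefore records right actions only, and in the end $D(o_i)=m_i$.

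For $1\le j\le i-1$, the lookaheads at $o_j$ are $\gamma^jm_0$ on the left and $m_j$ on the right. So the update of $o_{i-1}$ records the path that goes left to $o_0$ and exits, and it gives the value $\gamma^{i-1}m_0$. This completes the induction.

The peak is the end of this procedure, when $D(o)=m_d$. One more update of $o$ produces the rest path, with $\kappa=\gamma^dm_0$. A large $d$ gives property 3. ∎

### 4.3 The Markov Decision Process

Fix the circuit and the program of Lemma 3. At the peak, insert an extra operation called the *charge*. Let $n$ be the number of updates of states other than the key, so that there are $n+2$ operations. Put $J=5(n+3)$.

We will choose $\Gamma$ large and then $\rho>0$ small. Let $H$ be the least integer with $\gamma^H\le\rho^2$. A *corridor* is a deterministic row of $H$ states, each with one action of zero cost.

**Weights.** Order the circuit states so that each comes before its successors. List the $n$ updates in this order, with updates of the same state listed chronologically. The $k$-th update in the list gets weight $\Gamma^{k-n-1}$. The key update gets weight $\Gamma$, and the charge gets weight $\Gamma^{n+3}$. Thus an update of $s$ outweighs, by a factor of at least $\Gamma$, every earlier update of $s$ and every update of another state from which $s$ can be reached.

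**The ring.** Take three copies of the circuit, indexed modulo 3. Add $J$ further cells, called *timers*, to each copy. Redirect the left action of every cell of copy $i$: it now costs $-\gamma\kappa$ and leads to the output of copy $i-1$, except that it exits with probability $\rho$. All exits enter a corridor that ends at a state called the *root*.

The *target* of an update in copy $i$ is the state being updated. The targets of the charge in copy $i$ are all the cells of copy $i+1$.

**The tests.** The root has one action, of zero cost. With probability $\rho$ it jumps to a uniformly random state of the MDP. Otherwise it enters a binary tree of tests, which reads the $3J$ timers in turn.

A test of timer $\tau$ has two actions. The action "low" costs $0$ and moves to $\tau$ with probability $\rho$. The action "high" costs $\gamma\rho c/2$. Apart from the move to $\tau$, each action enters its own corridor, which leads to the corresponding child in the tree.

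**The dispatch.** A leaf of the tree encodes all the readings. There is at most one $i$ for which timer $J$ reads high in copy $i$ and low in copy $i-1$. If there is none, the leaf exits. Otherwise, let $j$ be the first timer of copy $i$ that reads high. The leaf then selects *phase $j$ of copy $i$*, which gives

- weight 1 to each of the timers $1,\dots,j$ of copy $i$;
- if $j=1$, weight 1 to timer $J$ of copy $i-1$;
- if $j=5k$ with $k\le n+2$, the weight of the $k$-th operation of the program to each of its targets.

At zero cost, the leaf moves to each of these states with probability $q$ times its weight, and exits otherwise. The constant $q>0$ is small enough to make this possible and does not depend on $\rho$.

Under every policy, every state can reach the root and the root can reach every state. Assumption 1 therefore holds. The bound $B$ does not depend on $\Gamma$ or $\rho$.

### 4.4 Analysis of the Trajectory

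Below, constants in $O(\cdot)$ depend only on $\gamma$, $\lambda$ and the program. Constants in $O_\Gamma(\cdot)$ may also depend on $\Gamma$. The notation $o(N)$ means an arbitrarily small multiple of $N$, obtained for fixed $\Gamma$ by taking $\rho$ small and then $N$ large.

**Step 1: a likely event.** An *accident* is one of the transitions of probability $\rho$ above, or an action with $g_t>\rho^2$. Set $\eta_0=\rho^3/2$. Let $\mathcal E$ be the event that, for all $t\ge t_0$:

- there are at most $3\rho t$ accidents in $[t_0,t)$;
- for each leaf and each destination, the number of such transitions in $[t_0,t)$ is within $\rho t$ of the transition probability times the number of visits to the leaf in $[t_0,t)$.

By Assumption 2 and Azuma's inequality, for large $t_0$ the event $\mathcal E$ has probability at least $1/2$, given any history up to $t_0$.

A *tour* is a piece of trajectory between consecutive visits to the root. It is *regular* if it contains no accident.

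**Step 2: the critic follows the records.** Since $W_0=0$, backward induction in (4) shows that the value and all $\lambda$-returns at the entrance of a corridor are at most $B\rho^2$ in absolute value. The two lookaheads at a test therefore differ by $\gamma\rho(D_t(\tau)-c/2)+O(\rho^2)$. Barring an accident, the reading is high if $D_t(\tau)\ge0.6c$ and low if $D_t(\tau)\le0.4c$.

Extend each record that ends with a cell's left action by the rest path of the preceding copy. When that rest path has its final values, the cost $-\gamma\kappa$ makes the extension leave (10) unchanged.

Say that a record *dominates* $s$ if the visits to $s$ that followed it form a fraction $1-O(1/\Gamma)$ of $N_t(s)+\delta^{-1}$. Suppose that every state in some set is dominated by a record that stays in the set until it exits. By (4), $D_t$ then satisfies the record equations on that set up to $O(1/\Gamma)$. Those equations form a $\gamma$-contraction, so $D_t$ is within $O(1/\Gamma)$ of the ideal values.

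The program involves finitely many strict comparisons. For large $\Gamma$ and small $\rho$, every action that is not an accident therefore agrees with the program's greedy action, provided that the relevant records dominate.

**Step 3: the runs.** A *run* of a copy is one passage through its phases $1,\dots,J$. The *length* of a phase is $q$ times the number of regular tours that have selected it in that run. The *scale* $N$ of a run is $\Gamma^{n+3}$ times the length of the preceding charge phase.

On $\mathcal E$, and from the starting history supplied in Step 4, we prove the following statements by induction on time.

- **(R1)** The copies run in cyclic order, and the phases of a run begin in order. Each phase has length greater than $N/2$ before the next begins, and its length never exceeds $2N+1$. Phase $j$ is over when phase $j+4$ begins. The preceding run is over when phase 2 begins.
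- **(R2)** Regular tours follow the intended paths. From the target of an update, this is the record assigned by the program. From a target of the charge, it is the right action. From any other timer, it is the left action followed by the rest path of the preceding copy.
- **(R3)** At most $O(H)$ steps pass without an accident or a visit to the root.

Suppose that these statements hold up to time $t$. Let the latest run to have begun be in copy $i$, with scale $N$.

*Counting the visits.* By (R1), the ratio of successive scales lies between $\Gamma^{n+3}/2$ and $3\Gamma^{n+3}$. Regular tours have therefore used $O_\Gamma(HN)$ steps in total. By (R3), the other tours have used $O(H\rho t)$ steps. Since $H=O(\log(1/\rho))$, we get $t=O_\Gamma(HN)$, and the other tours account for $O_\Gamma(\rho H^2N)=o(N)$ steps. On $\mathcal E$, a phase of length $\ell$ thus dispatches $a\ell+o(N)$ regular tours to a state of weight $a$.

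*Domination.* At the start of the run, each cell of copy $i$ has $N+o(N)$ visits from the charge. Apart from these, each state in the three copies has only $O(\Gamma^{-n-2}N)$ visits. This is because all other weights are at most $\Gamma$ and the earlier scales decrease geometrically. The charged records therefore dominate the cells. The battery remains dominated, since it receives only $O(N/\Gamma)$ further visits. The same holds for the key until its update.

A completed update of weight $a$ supplies at least $aN/2-o(N)$ visits, and $a\ge\Gamma^{-n}$. By the choice of weights, the other visits to its target, up to the next update of that target or the end of the run, number $O(aN/\Gamma)$. Runs of the other copies visit this circuit only along its rest path, which agrees with the final records, or in order to charge its cells.

Thus every record dominates until its state is next a target. This happens within three runs, so the $o(N)$ errors remain negligible.

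*Proof of (R2) and (R3).* The final records dominate the circuit of copy $i-1$ and the rest path of copy $i+1$. This set is closed under its records. By Step 2, the rest path of copy $i-1$ is greedy, and the left lookahead of each cell of copy $i$ is $O(1/\Gamma)$. These cells therefore choose the left action.

By (R1), different operations do not overlap. During an update, the records of all circuit states below its target dominate, so Step 2 gives the intended path. During the charge, the output of copy $i$ has its peak value up to $O(1/\Gamma)$. Each cell of copy $i+1$ then has left lookahead at least $2c-O(1/\Gamma)$ and chooses the right action.

Tours through timers of copy $i-1$ occur only before phase 5 begins. At those times, the circuit of copy $i+1$ and the rest path of copy $i$ still have their final records. The rest path of copy $i+1$ is then greedy as well. This proves (R2).

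Every cycle that avoids the root passes through the output of copy $i-1$, from which the greedy path exits. This proves (R3).

*Proof of (R1).* Let $T_j$ be the total length so far of the phases $j,\dots,J$ of the run. For $j=J$, include phase 1 of the next run. By (4), timer $j$ of copy $i$ has value

$$\frac{cN}{N+T_j}+O(1/\Gamma). \tag{14}$$

This remains valid until the rest path of copy $i-1$ is rewritten, which happens no earlier than phase 5 of the run after next. Hence timer $j$ reads high if $T_j\le N/2$, and low if $T_j\ge2N$.

It follows that no phase later than $j$ can begin until phase $j$ has length greater than $N/2$. Also, phase $j$ cannot be selected once $T_j\ge2N$. The latter holds when phase $j+4$ begins, and it gives the bound $2N+1$.

It remains to check which copy is selected. Timer $J$ of copy $i$ can read low only after phase $J$ has begun. By then the charge is over, so all timers of copy $i+1$ read high, while timer $J$ of copy $i-1$ reads low. The dispatch then selects copy $i$ or copy $i+1$, according to the reading of timer $J$ of copy $i$.

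Before phase 2 of the new run begins, its phase 1 has length greater than $2N$. From then on, timer $J$ of copy $i$ reads low, and copy $i+1$ is selected for as long as its own timer $J$ reads high. The readings of the third copy are irrelevant during that time. This proves (R1) and closes the induction.

The bound $t=O_\Gamma(HN)$ also shows that every run ends. There are therefore infinitely many runs.

**Step 4: the start.** The root can jump to any state, and every action has positive probability. So any finite list of intended paths can occur with positive probability, each entered by a jump from the root.

Choose the list consisting of a charge followed by three complete runs, with every phase of length twice the scale of its run and all counts rounded to integers. Let $t_0$ be the end of this history, and count its tours as regular. It has the counts required in Step 3, and a newly charged copy is ready to run. Its scale can be arbitrarily large. By Step 1, this history followed by $\mathcal E$ has positive probability.

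**Step 5: conclusion.** On this event, the value of each output is infinitely often near $\kappa$ and infinitely often at least $\kappa+2c/\gamma-O(1/\Gamma)$. Hence $W_t$ has no limit.

At all times, the battery of the running copy has value $c+O(1/\Gamma)$ and best lookahead $O(1/\Gamma)$. Its Bellman residual is thus at least $c/2$, which implies $\|W_t-V^*\|\ge c/4$. Equation (17) of Appendix B holds for all $\gamma$ and $\lambda$. It bounds $\|W_t-V^*\|$ by a constant times the fraction of suboptimal actions, plus a term tending to zero. That fraction therefore has a positive lower limit. ∎

## 5. Conclusions and Future Work

The convergence region of Fast-AHC has been determined exactly for lookup-table critics without forgetting. For $\lambda=0$, the critic evaluates the average of the past policies, and this average improves. For $\lambda>0$, a greedy update can lower an estimate, and above $\gamma_c(\lambda)$ such a loss can be amplified and renewed forever. The two branches of (1) correspond to two mechanisms. In one, old paths are re-evaluated with new values. In the other, costs accumulate along paths whose values are outdated.

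The counterexamples are large, and Theorem 2 gives no useful lower bound on the probability of failure. It remains open how common the oscillation is in practical tasks. Constant forgetting factors, and conditions for convergence with overlapping features such as those of CMAC networks, also need further study.

## Appendix A. Proofs of Lemma 1, Inequality (6) and Lemma 2

**Lemma 1.** Let $A_t=\delta^{-1}I+\sum_{u<t}z_u\psi_u^T$, and consider the system

$$A_tW=\delta^{-1}W_0+\sum_{u<t}z_ur_u.$$

If $G_{u,t}$ is computed from $W$, then

$$G_{u,t}-W(x_u)=\sum_{v=u}^{t-1}(\gamma\lambda)^{v-u}(r_v-\psi_v^TW).$$

Summing over the visits to $s$ shows that row $s$ of the system is (4).

For $u<t$, $G_{u,t}$ is affine in $W$, with nonnegative coefficients whose sum is at most $\gamma$. Also, $\|W\|\le B$ implies $|G_{u,t}|\le B$. So (4) is the fixed-point equation of a contraction of that ball, and

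$$A_t=\operatorname{diag}(N_t+\delta^{-1})(I-M_t),\qquad \|M_t\|\le\gamma.$$

Every $A_t$ is thus invertible. The matrix inversion lemma gives (3), with $\Sigma_t=A_t^{-1}$.

The identity $A_{t+1}(W_{t+1}-W_t)=z_t\hat r_t$ gives the first bound in (5). The $k$-th visit to $s$ contributes at most $1/(k(1-\gamma\lambda))$ to $\sum_uz_u(s)/(N_{u+1}(s)+\delta^{-1})$, which gives the second. ∎

**Inequality (6).** Start from the set $\{s\}$. Repeatedly add every state at which all actions have a positive probability of entering the current set. If this process stopped short of $S$, some stationary policy would never leave the complement, contrary to Assumption 1. Thus $s$ is reached within $|S|$ steps with probability bounded below, whatever the actions. The martingale strong law, applied to consecutive blocks of steps, gives (6). ∎

**Lemma 2.** (a) Divide $[t,2t)$ into $O(t^{1/4})$ windows of length $O(t^{3/4})$. In a window starting at $v$, let $\pi^\circ$ maximize the mean of $Q_v(s,\cdot)$ at each state, among distributions with entries at least $\varepsilon_v$. Put $Z_u=\hat r_u\mathbf 1_{a_u}/\pi_u(a_u|x_u)$. Since projections are nonexpansive,

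$$Z_u^T(\pi^\circ-\pi_u)(\cdot|x_u)\le\frac{\|\pi_u-\pi^\circ\|_2^2-\|\pi_{u+1}-\pi^\circ\|_2^2}{2\beta_u}+\frac{C\beta_u}{\varepsilon_u^2}. \tag{15}$$

The conditional mean of the left side is at least

$$E[g_u\mid\text{past}]-C\varepsilon_v-2\|W_u-W_v\|.$$

By summation by parts, the first term on the right of (15) sums to at most $C/\beta_{2t}=O(t^{1/2})$ in each window. Using (5), we obtain

$$\sum_{t\le u<2t}g_u\le Ct\sup_{u\ge t}\Big(\varepsilon_u+\frac{\beta_u}{\varepsilon_u^2}\Big)+O(t^{3/4}\log t)+X_t.$$

Here $X_t$ is a sum of martingale differences with conditional variance $O(t^{5/4})$. By Chebyshev's inequality, $X_t>t^{3/4}$ has conditional probability $O(t^{-1/4})$. A union bound over $t=2^kt_0$ gives (7).

(b) By Lemma 1, $\sigma_u\in[\sigma_-,k_1]$ for a constant $\sigma_->0$. In the same windows, put $\omega(s)=|Q_v(s,+)-Q_v(s,-)|$, and let $\bar y^\circ(s)=\pm L$ have the sign of the better action. With $\varphi$ the standard normal density,

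$$E[\hat r_u\xi_u\mid\text{past}]=\big(Q_u(x_u,+)-Q_u(x_u,-)\big)\,\varphi\big(\bar y_u(x_u)/\sigma_u\big).$$

Evaluate $\omega$, $\bar y^\circ$ and $\bar y_u$ at $x_u$. The conditional mean of $\hat r_u\xi_u(\bar y^\circ-\bar y_u)$ is then at least

$$\varphi(L/\sigma_-)\,\omega\,|\bar y^\circ-\bar y_u|-C_L\|W_u-W_v\|.$$

On the other hand,

$$E[g_u\mid\text{past}]\le\omega\Big(e^{-L^2/(2k_1^2)}+\frac{|\bar y^\circ-\bar y_u|}{\sigma_-}\Big)+2\|W_u-W_v\|.$$

Clipping is a projection, so the analogue of (15) holds with last term $\beta\hat r_u^2\xi_u^2/2$. The rest of the argument is as in (a). ∎

## Appendix B. Proof of Theorem 1

All statements below hold with probability one. Assumption 2 implies $\limsup t^{-1}\sum_{u<t}g_u\le\eta$. Define

$$e_t=V^*-W_t,\qquad \Delta(s,a)=V^*(s)-r(s,a)-\gamma P_aV^*(s)\ge0,$$

$$h_t(s)=\min_a\big[\Delta(s,a)+\gamma P_ae_t(s)\big].$$

Along the trajectory, write $\Delta_u=\Delta(x_u,a_u)$, $\bar h_u=h_u(x_u)$ and $\bar e_u=e_u(x_u)$. Since $\Delta_u\le g_u+2\|e_u\|$, the claim about suboptimal actions follows from the claim about $W_t$.

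**Two identities.** For fixed $s$ and $t$, put

$$\operatorname{av}(f_u)=\frac1{N_t(s)}\sum_{u<t,\;x_u=s}f_u,\qquad\langle f_u\rangle=\frac1{N_t(s)}\sum_{u<t}z_u(s)f_u.$$

For bounded $f$, the recursion for $z_u$ gives

$$\langle f_u\rangle=\operatorname{av}(f_u)+\gamma\lambda\langle f_{u+1}\rangle+o(1),\qquad\langle1\rangle=\frac1{1-\gamma\lambda}+o(1). \tag{16}$$

By (6), both averages tend to zero for bounded martingale differences and for sequences tending to zero.

Row $s$ of the system in Appendix A says that $\langle r_u+\gamma W_t(x_{u+1})-W_t(x_u)\rangle=o(1)$. Also, $r_u+\gamma V^*(x_{u+1})-V^*(x_u)+\Delta_u$ is a bounded martingale difference. Hence, by (16),

$$e_t(s)=\big\langle\Delta_u+\gamma(1-\lambda)e_t(x_{u+1})\big\rangle+o(1). \tag{17}$$

Since $\Delta_u\ge0$ and $\gamma(1-\lambda)<1-\gamma\lambda$, it follows that $e_t\ge-o(1)$, and then $h_t\ge-o(1)$.

We may therefore bound (17) from below by replacing $z_u(s)$ with the indicator of $x_u=s$. Next, replace $e_t(x_{u+1})$ by $P_{a_u}e_t(s)$. This is justified by the strong law for the indicator of each successor state. We obtain

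$$e_t(s)\ge(1-\lambda)h_t(s)-o(1). \tag{18}$$

By (2), $\Delta_u=g_u+\bar h_u-\gamma P_{a_u}e_u(x_u)$. Inside the averages, $P_{a_u}e_u(x_u)$ can be replaced by $e_u(x_{u+1})$, and then by $\bar e_{u+1}$ using (5). With (16), equation (17) becomes

$$e_t(s)=\langle g_u\rangle+\operatorname{av}(\bar h_u)+\gamma\big\langle\lambda\bar h_{u+1}-\bar e_{u+1}+(1-\lambda)e_t(x_{u+1})\big\rangle+o(1). \tag{19}$$

**The case $\gamma<\gamma_c(\lambda)$.** Let $M=\limsup\|e_t\|$. Using an optimal action in the definition of $h_t$ gives $h_t\le\gamma M+o(1)$. By (18), the expression in the last average of (19) is at most

$$\big[(2\lambda-1)_+\gamma+1-\lambda\big]M+o(1). \tag{20}$$

Also, $\limsup\langle g_u\rangle\le\eta/(p(1-\gamma\lambda))$. Take upper limits in (19), multiply by $1-\gamma\lambda$ and rearrange. This gives

$$\big[(1-\gamma)^2-\gamma^2\max\{\lambda,1-\lambda\}\big]M\le\eta/p.$$

The bracket is positive exactly when $\gamma<\gamma_c(\lambda)$.

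**The case $\gamma=\gamma_c(\lambda)$, $\eta=0$.** Suppose that $M>0$. Choose $s$ and a sequence of times along which $e_t(s)\to M$. Along this sequence, (20) must be attained on average.

Let $\lambda<1$. By (5) and (6), $\|e_t-e_{u+1}\|\le C\zeta$ when $(1-\zeta)t\le u<t$, for $\zeta\le1/2$ and large $t$. For these $u$, (18) bounds the expression in the last average of (19) by $\lambda^2\gamma M+C\zeta+o(1)$. For small $\zeta$, this is strictly below (20), because

$$\lambda^2-(2\lambda-1)_+\le(1-\lambda)^2.$$

By (6), these terms have weight at least $p\zeta-o(1)$. This is a contradiction.

Let $\lambda=1$. Equality on average now means that $\langle|\gamma M-\bar h_{u+1}|+|\bar e_{u+1}|\rangle\to0$. Consequently,

$$\sum_{u<t,\;x_u=s}\big(|\gamma M-\bar h_{u+1}|+|\bar e_{u+1}|+|\bar e_{u+2}|\big)=o(t). \tag{21}$$

Some state $s'$ follows $s$ at least $pt/|S|-o(t)$ times. Over the first half of these occasions,

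$$\sum\Delta_{u+1}=\sum(\bar h_{u+1}-\gamma\bar e_{u+2})+o(t)\ge\frac{\gamma Mpt}{2|S|}-o(t).$$

By (17), the error at $s'$ is then at least $\gamma Mp/(2|S|)-o(1)$ throughout the second half. This contradicts (21). Thus $M=0$.

**The case $\lambda=0$.** Let $\bar\pi_t(a|s)$ be the fraction of the visits to $s$ before $t$ at which $a$ was taken. Let $U_t$ be the true value function of $\bar\pi_t$. Equation (17) gives $W_t-U_t\to0$. Put

$$b_t(s)=\max_a\big[r(s,a)+\gamma P_aU_t(s)\big]-U_t(s)\ge0.$$

The policies $\bar\pi_t$ and $\bar\pi_{t+1}$ differ only at $x_t$. Subtracting their Bellman equations gives

$$U_{t+1}-U_t=\nu_t\big(b_t(x_t)-g_t+o(1)\big),\qquad \nu_t=\frac{(I-\gamma P_{\bar\pi_{t+1}})^{-1}\phi(x_t)}{N_{t+1}(x_t)}.$$

Here $\nu_t\ge0$, and $1/(t+1)\le\|\nu_t\|_1\le C/t$ for large $t$.

Let $k=\lceil2/p\rceil+1$, and define

$$F_t=\|V^*-U_t\|_1,\qquad Y=\sum_{t\le u<kt}\|\nu_u\|_1b_u(x_u).$$

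The remaining terms of the increments over $[t,kt)$ have total $\ell_1$ norm $E\le C\eta+o(1)$. Since $U_u\le V^*$,

$$F_{kt}\le F_t-Y+E,\qquad\|U_u-U_t\|\le Y+E\quad(t\le u<kt).$$

At a state $s$ maximizing $V^*-U_t$, we have $b_t(s)\ge(1-\gamma)F_t/|S|$. By (6), this state is visited at least $t$ times in $[t,kt)$ when $t$ is large. Therefore

$$kY\ge\frac{(1-\gamma)F_t}{|S|}-2(Y+E).$$

Combining these inequalities gives

$$F_{kt}\le\Big(1-\frac{1-\gamma}{(k+2)|S|}\Big)F_t+2E.$$

Since $F_{t+1}-F_t\to0$, taking upper limits yields $\limsup F_t\le C\eta$. ∎

## Appendix C. Proof of Theorem 3

Multiplying the update by $N_{t+1}(s)$ and summing over time gives

$$N_t(s)W_t(s)=\sum_{u<t}z_u(s)\big[r_u+\gamma W_u(x_{u+1})-\gamma\lambda W_{u+1}(x_{u+1})\big]+\gamma\lambda z_{t-1}(s)W_t(x_t).$$

By (6), $\|W_{u+1}-W_u\|\le C(1+\|W_u\|)/u$ for large $u$. Thus

$$W_t(s)=\big\langle r_u+\gamma(1-\lambda)W_u(x_{u+1})\big\rangle+o(1)\big(1+\max_{u\le t}\|W_u\|\big).$$

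Since $\gamma(1-\lambda)<1-\gamma\lambda$, the sequence $W_t$ is bounded. Its total variation up to time $t$ is then $O(\log t)$. Apply the proof of Lemma 2(a), stopping the martingale when $\|W_t\|$ first exceeds an arbitrary fixed level. This gives $t^{-1}\sum_{u<t}g_u\to0$.

Equation (17) now holds with $\bar e_{u+1}$ in place of $e_t(x_{u+1})$. Taking lower limits again gives $e_t\ge-o(1)$. The expression in the last average of (19) becomes $\lambda(\bar h_{u+1}-\bar e_{u+1})$, which is at most $\lambda\gamma M+o(1)$. Hence $M\le\gamma M/(1-\gamma\lambda)$, and $M=0$ when $\gamma(1+\lambda)<1$. ∎
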